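\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Ain}{\mathcal A^{\mathrm{in}}_\Delta}
\newcommand{\Adeg}{\mathcal A^{\mathrm{deg}}_\Delta}

\title{\textbf{How much temporal knowledge does honest inference after causal discovery require?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the causal order is unknown, observational data alone cannot give confidence intervals for a causal effect that are both uniformly valid and short. We determine how much knowledge of the temporal order removes this obstacle. The analyst has $n$ observations of $d$ variables from a linear Gaussian model without unmeasured confounders, and may look up the temporal positions of $q$ variables. No form of faithfulness is assumed. Our coverage guarantees hold in finite samples for the true effects; our precision guarantees assume a well-conditioned covariance matrix. For one prespecified effect and a known bound on the in-degree, the minimax interval length has exact order $n^{-1/2}+q^{-1}$ when $10q+4\le d\le e^{\sqrt n}$. Covering most effects is far cheaper. Under a known bound on the degree, we attach intervals of length $O(\sqrt{\log d/n})$ to a sparse DAG returned by any discovery algorithm, together with a confidence bound on the fraction of exposures for which some interval fails. With $O(1/\eta)$ look-ups, a number free of $n$ and $d$, this bound is of order $\eta$ plus the fraction of wrong parent sets, and order $1/\eta$ is necessary. Without sparsity, $d^{1-\zeta}$ look-ups can leave an interval of constant length, for any fixed $\zeta>0$. But if $n\ge 2d$ and discovery happens to find the predecessors of the exposure, an honest interval again attains $n^{-1/2}+q^{-1}$.
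\end{abstract}

\section{Introduction}\label{sec1}

A graph learned by causal discovery is often used to choose adjustment sets for estimating causal effects \citep{maathuis}. If the graph is wrong, the resulting intervals may be centered on the wrong quantity. \citet{chang} address this by running the PC-algorithm many times with perturbed test statistics, screening the outputs, and taking a union of intervals. Their union covers the true effect asymptotically at each fixed faithful distribution. It matches the interval of an oracle who knows the graph under a strengthening of strong faithfulness, and they ask for general guarantees on its width. Such guarantees face a basic obstacle: an interval that is \emph{honest}, meaning valid uniformly over the model, cannot in general shrink when the causal order is unknown \citep{robins}.

The procedure of Chang et al.\ also takes as input a partial temporal ordering of the variables. If that ordering were complete, the obstacle would disappear, since one could adjust for everything that precedes the exposure. With thousands of variables, however, establishing the complete ordering from records, follow-up measurements or experts is costly. In this paper we treat the ordering as a resource and ask how many of its entries must be looked up. We work with linear Gaussian models without unmeasured confounders, assume no faithfulness, and measure precision at well-conditioned covariance matrices. There are three answers.

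\begin{enumerate}
\item \emph{One effect, bounded in-degree.} With $q$ look-ups, the minimax length of an honest interval has order $n^{-1/2}+q^{-1}$ throughout the range $10q+4\le d\le e^{\sqrt n}$ (Theorem~\ref{thm1}). In this range, order $\sqrt n$ look-ups are necessary and sufficient for the parametric rate.
\item \emph{Most effects, bounded degree.} If a discovery algorithm gets all but an $O(\eta)$ fraction of the parent sets right, then order $1/\eta$ look-ups are necessary and sufficient to certify intervals of length $O(\sqrt{\log d/n})$ for all effects of all but an $O(\eta)$ fraction of the exposures. The certificate stays valid if the algorithm fails (Theorem~\ref{thm2}). A single prespecified effect can need a number of look-ups polynomial in $n$, even at bounded degree (Theorem~\ref{thm3}).
\item \emph{One effect, no sparsity.} For every fixed $\zeta>0$, $d^{1-\zeta}$ look-ups do not suffice for uniformly shrinking honest intervals. When $n\ge2d$, a correct guess of the exposure's predecessors restores the rate $n^{-1/2}+q^{-1}$, and coverage does not depend on the guess (Theorem~\ref{thm4}).
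\end{enumerate}

Earlier uniform guarantees restrict the distribution, through strong faithfulness \citep{kalisch,uhler}, $k$-triangle faithfulness \citep{spirtes} or equal error variances \citep{strieder}. The work closest to ours is that of \citet{zhao}, who finds local minimax lengths of honest intervals near a distribution with one weak edge, assuming $k$-triangle faithfulness and a known superset of the adjacencies. Background knowledge is fixed in advance there. \citet{kang} sharpen the perturbed PC-algorithm to obtain asymptotic confidence regions for the equivalence class, and \citet{jahn} control false discoveries in the graph under a weak form of faithfulness. \citet{gradu} cover a parameter that depends on the selected graph. Information from outside the sample has been used to verify a graph within a known equivalence class \citep{choo}, to select confounders by questioning an expert \citep{guozhao}, and to weaken faithfulness through interventions \citep{mazaheri}. We know of no earlier result relating the length of honest intervals to the amount of temporal information.

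Our procedures keep the screening and aggregation structure of Chang et al., with look-ups in place of perturbed test statistics. Checking an untrusted output at a few random places is the idea behind the spot-checkers of \citet{ergun}. The rate $q^{-1}$ comes from writing a bias as a product of two small coefficients, as in \citet{belloni}.

\section{Problem setup and preliminaries}\label{sec2}

\subsection{Causal graphs and target of inference}

Let $G$ be a DAG on $V=\{1,\dots,d\}$, $d\ge3$, with parent sets $\Pa_k(G)$. We observe $n$ independent copies of $X\sim N(0,\Sigma)$, where
\[
X_k=\sum_{l\in\Pa_k(G)}B_{kl}X_l+\epsilon_k
\]
and the $\epsilon_k$ are independent centered Gaussians with positive variances. The total effect of $i$ on $j\ne i$ is $\beta_{ij}=((I-B)^{-1})_{ji}$. The coefficients are arbitrary, so weak edges and exact cancellations are allowed.

For $P\subseteq V\setminus\{i\}$, let $\hat e_{i|P}$ be the least squares residual of $X_i$ on $X_P$. Using the empirical inner product, define
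\[
\hat\beta_{ij}(P)=\frac{\langle X_j,\hat e_{i|P}\rangle}{\|\hat e_{i|P}\|^2},\qquad
I_{ij}(P;t)=\hat\beta_{ij}(P)\pm t\,\frac{\|\hat e_{j|P\cup\{i\}}\|}{\|\hat e_{i|P}\|}.
\]
For $j\in P$ the interval is $\{0\}$. We write $\beta_{ij}(P)$ for the population version of $\hat\beta_{ij}(P)$. Let $t(m,a)$ be the upper $a/2$ quantile of Student's distribution with $m$ degrees of freedom, divided by $\sqrt m$. Then $I_{ij}(P;t(n-|P|-1,a))$ is the usual regression interval of level $1-a$.

\subsection{Looking up the temporal ordering}

A \emph{model} consists of the equations above and distinct times $\mathrm O(1),\dots,\mathrm O(d)$, with $\mathrm O(l)<\mathrm O(k)$ for every edge $l\to k$. A \emph{look-up} at $k$ reveals $\mathrm O(k)$. A procedure may choose its look-ups using the data, earlier answers and randomization. Our own procedures only need to learn which of two variables comes first, while our lower bounds allow exact times. When the target is a single effect $\beta_{ij}$, the times $\mathrm O(i)<\mathrm O(j)$ are given for free.

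Let $\mathcal A$ be the class of all models. Let $\Ain$ contain those with at most $\Delta$ parents per node, and $\Adeg$ those with at most $\Delta$ adjacencies per node. A model is \emph{$\kappa$-conditioned} if the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Fix $\gamma\in(0,0.1]$. An interval $\CI$, of length $|\CI|$, is \emph{honest} over a class if $\PP(\beta_{ij}\in\CI)\ge1-\gamma$ in every model of the class. Unless stated otherwise, $C$ denotes a sufficiently large constant depending only on $(\Delta,\kappa,\gamma)$, whose value may change between appearances.

\section{A look-up based approach to inference after causal discovery}\label{sec3}

\subsection{Procedure 1: One effect in a sparse graph}

Split the sample into a pilot half and a main half. Put $m=\lfloor n/2\rfloor-\Delta-1$, and let $1\le q\le d-2$.

\paragraph{Step 1: Ranking and look-ups.}
For $l\notin\{i,j\}$, consider all sequences of distinct variables that lead from $i$ or $j$ to $l$ in at most $2\Delta+1$ steps. Let $\hat h_l$ be the largest product of absolute pilot correlations along such a sequence. List the variables as $l_1,l_2,\dots$ in decreasing order of $\hat h_l$, and look up $Q=\{l_1,\dots,l_q\}$. Let $Q_-$ be the members of $Q$ that are earlier than $i$.

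\paragraph{Step 2: Screening and aggregation.}
Using the main half, keep each $P\subseteq V\setminus\{i,j\}$ with $|P|\le\Delta$ such that $P\cap Q\subseteq Q_-$ and
\begin{equation}\label{eq:screen}
0\in I_{il_s}\big(P;t(m,\gamma/(4s^2))\big)\quad\text{for every } l_s\in Q_-.
\end{equation}
Report the convex hull of the intervals $I_{ij}(P;t(m,\gamma/2))$ over the kept sets.

\subsection{Procedure 2: Most effects in a sparse graph}

Let $H$ be a DAG with at most $\Delta$ parents per node, produced by any algorithm, possibly from the same data. For a half-width $w\ge0$, report
\[
\CI_{ij}=\hat\beta_{ij}(\Pa_i(H))\pm w\qquad\text{for all } i\ne j.
\]
Call an exposure $i$ \emph{missed} if $\beta_{ij}\notin\CI_{ij}$ for at least one $j$. The next two steps bound the number of missed exposures.

\paragraph{Step 1: Screening.}
Put $t=t(n-\Delta-1,\gamma/(2d^2))$. A \emph{family} is a pair $(i,P)$ with $i\notin P$ and $|P|\le\Delta$. Its members are the nodes of $P\cup\{i\}$. Collect their estimated parents in
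\[
N_H(i,P)=\bigcup_{k\in P\cup\{i\}}\Pa_k(H).
\]
The family is \emph{plausible} if $i\notin N_H(i,P)$ and $0\in I_{il}(P;t)$ for all $l\in N_H(i,P)$. It is a \emph{rival} if it is plausible and $I_{ij}(P;t)\not\subseteq\CI_{ij}$ for some $j$. Solve the linear program
\[
\tau=\min\Big\{\sum_{k\in V}y_k:\ y\ge0,\ \sum_{k\in P\cup\{i\}}y_k\ge1\text{ for every rival }(i,P)\Big\}.
\]

\paragraph{Step 2: Spot checks.}
Draw $M$ nodes independently and uniformly. For each, look up the node and its parents in $H$. The check \emph{fails} if one of these parents is later than the node. With $K$ failures, report
\begin{equation}\label{eq:eta}
\hat\eta=(\Delta+1)\Big(\frac\tau d+\frac{2\{K+\log(2/\gamma)\}}{M}\Big).
\end{equation}
This uses at most $(\Delta+1)M$ look-ups. For fixed $\Delta$, Procedures 1 and 2 run in polynomial time.

\subsection{Procedure 3: One effect in an arbitrary graph}

Let $n>d$ and $\nu\in(0,\gamma)$. Let $S\subseteq V\setminus\{i,j\}$ be a guess of the set of variables earlier than $i$, computed from the data in any way. Let $\hat\kappa$ be the least number such that the eigenvalues of the sample covariance matrix lie in $[1/\hat\kappa,\hat\kappa]$. For $v\in\{i,j\}$, write $X_v=\sum_{k\in S}\hat b_{vk}X_k+\hat e_{v|S}$.

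\paragraph{Step 1: Weighted spot checks.}
Give each $k\notin\{i,j\}$ the weight
\[
a_k=\begin{cases}\hat b_{ik}^2+\hat b_{jk}^2,&k\in S,\\ \langle X_k,\hat e_{i|S}\rangle^2+\langle X_k,\hat e_{j|S}\rangle^2,&k\notin S,\end{cases}
\qquad A=\sum_ka_k.
\]
Look up $q$ variables drawn independently with probabilities $a_k/A$. Let $K$ count the draws that $S$ misclassifies.

\paragraph{Step 2: Aggregation.}
Put $t=t(n-d,\gamma-\nu)$, and let $W(S)$ be the $2\times2$ Gram matrix of $(\hat e_{i|S},\hat e_{j|S})$. Then $I_{ij}(S;t)=J(W(S))$, where $J(W)=(W_{12}\pm t\sqrt{\det W})/W_{11}$. Report the convex hull of the intervals $J(W)$ over all positive definite $W$ whose entries are within $6\hat\kappa A\{K+\log(1/\nu)\}/q$ of those of $W(S)$.

\section{Theoretical justification}\label{sec4}

All proofs are in Appendix 1. We begin with the target of \citet{chang}, a single prespecified effect.

\begin{theorem}\label{thm1}
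Let $n\ge2\Delta+4$ and $1\le q\le d-2$.
\begin{enumerate}[label=(\alph*)]
\item Procedure 1 is honest over $\Ain$.
\item In every $\kappa$-conditioned model in $\Ain$, if $n\ge C\log d$, then with probability at least $1-1/d$ its interval satisfies
\[
|\CI|\le C\Big(\frac1{\sqrt n}+\frac{\log d}{n}+\frac1q\Big).
\]
\item Let $\Delta\ge3$, $\kappa\ge30$ and $d\ge10q+4$. There is a $\kappa$-conditioned model in $\Ain$, whose DAG is alone in its Markov equivalence class, with the following property. Every interval that uses at most $q$ look-ups and is honest over the $\kappa$-conditioned models in $\Ain$ satisfies
\[
\PP\Big(|\CI|\ge\max\Big\{\frac1{10\sqrt n},\frac1{10q+1}\Big\}\Big)\ge0.7.
\]
\end{enumerate}
\end{theorem}

Under the conditions of (c), for large $n$ and $\log d\le\sqrt n$, the smallest worst-case median length of an honest interval therefore has exact order $n^{-1/2}+q^{-1}$. Procedure 1 attains it with one round of look-ups and without knowing $\kappa$.

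The next theorem shows that a number of look-ups free of $n$ and $d$ suffices if a small fraction of the exposures may be missed.

\begin{theorem}\label{thm2}
Let $n\ge\Delta+2$.
\begin{enumerate}[label=(\alph*)]
\item In every model in $\Adeg$, and for every discovery algorithm, Procedure 2 satisfies
\begin{equation}\label{eq:cover}
\PP\big(\text{at most }\hat\eta d\text{ exposures are missed}\big)\ge1-\gamma.
\end{equation}
The same bound holds for the event that this is true for all $w$ simultaneously.
\item Suppose also that the model is $\kappa$-conditioned and $n\ge C\log d$. Let $r(H)$ be the number of nodes $k$ with $\Pa_k(H)\ne\Pa_k(G)$. With probability at least $1-1/d$, for every $H$ and every $w\ge C\sqrt{\log d/n}$, we have $\tau\le r(H)$ and
\[
E[\hat\eta\mid\text{data},H]\le(\Delta+1)\Big(\frac{3\,r(H)}d+\frac{2\log(2/\gamma)}M\Big).
\]
\item Let $\Delta\ge4$, $\kappa\ge5$, $0<\eta\le1/20$ and $d\ge\Delta/\eta$. Suppose a procedure uses at most $\Delta/(400\eta)$ look-ups and satisfies \eqref{eq:cover} in all $\kappa$-conditioned models in $\Adeg$. In one such model, whose DAG is a directed path, the probability that $\hat\eta\le\eta$ and all its intervals are shorter than $2^{-\Delta}$ is at most $0.3$.
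\end{enumerate}
\end{theorem}

The half-width in (b) has the order of the Bonferroni intervals of an oracle who knows $G$. By (a), the analyst may choose $w$ after seeing how $\tau$ varies with it. The spot checks examine only the directions of edges that are present in $H$. They nevertheless control the harm done by absent edges, including edges hidden by exact cancellation. If coarse tiers are already known, no checks are needed for (a): its proof allows the second term in the parentheses of \eqref{eq:eta} to be replaced by the fraction of nodes with an estimated parent that is not in a strictly earlier tier.

Algorithms such as PC return a completed partially directed acyclic graph (CPDAG) $\widehat C$. Its \emph{chain components} are the connected components of its undirected part. Procedure 2 then needs three changes. Let $\CI_{ij}$ be the union of its intervals over the DAGs $H$ represented by $\widehat C$. Call a family plausible if it is plausible for some such $H$. To check a node, look up its chain component and the parents of that component, and pass it if, for some such $H$, every edge ending at a node of the component points forward in time.

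\begin{corollary}\label{cor1}
Parts (a) and (b) of Theorem~\ref{thm2} hold for this version, for any valid CPDAG $\widehat C$ with at most $\Delta$ adjacencies per node. Here $r(H)$ is replaced by the number of nodes whose chain component in $\widehat C$, together with its internal and incoming edges, differs from their chain component in the CPDAG of $G$.
\end{corollary}

In this version the cost of a check grows with the size of the component, and $\CI_{ij}$ is a union of at most $2^\Delta$ short intervals.

One might try to obtain Theorem~\ref{thm2} by fully verifying the effects of a few random exposures. This cannot be done at constant cost for every exposure, because a degree bound barely helps with a single effect.

\begin{theorem}\label{thm3}
For every $\zeta>0$ there are $\Delta$, $\kappa$ and $c>0$ with the following property. For every $q\ge1$ and all sufficiently large $d$, there is a $\kappa$-conditioned model, with at most three adjacencies per node and a DAG that is alone in its equivalence class, in which
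\[
\PP\big(|\CI|\ge c\,q^{-1-\zeta}\big)\ge0.7
\]
for every interval that uses at most $q$ look-ups and is honest over the $\kappa$-conditioned models in $\Adeg$.
\end{theorem}

Finally we drop sparsity. The worst case becomes much harder, but a correct output of causal discovery remains cheap to verify.

\begin{theorem}\label{thm4}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $\zeta>0$ and $\kappa>1$ there is $c>0$ such that the following holds for all large $d$ and all $n$. If an interval uses at most $d^{1-\zeta}$ look-ups and is honest over the $\kappa$-conditioned models in $\mathcal A$, then $\PP(|\CI|\ge c)\ge0.2$ in one of these models.
\item For $n>d$, Procedure 3 is honest over $\mathcal A$, however $S$ is chosen. There is $C'$, depending only on an upper bound for $\hat\kappa$, such that whenever $t\le1$ and $q\ge C'\{K+\log(1/\nu)\}$,
\[
|\CI|\le|I_{ij}(S;t)|+C'\,\frac{K+\log(1/\nu)}q.
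\]
\end{enumerate}
\end{theorem}

In $\kappa$-conditioned models with $n\ge2d$, standard Wishart bounds show that $\hat\kappa$ is bounded in probability. If the guess $S$ is right, then $K=0$, and for fixed $\nu$ and large $n$ and $q$ the length is $O_P(n^{-1/2}+q^{-1})$. If instead $\nu\to0$, with $d=o(n)$ and $\sqrt n\log(1/\nu)/q\to0$, the length is $1+o_P(1)$ times that of the regression interval of an oracle who adjusts for all predecessors. For discovery to supply the right $S$, the graph must determine the predecessors. This is the case when the ordering puts all non-descendants of $i$ before $i$, so that a look-up answers whether the exposure can affect a given variable.

Requiring coverage only in faithful models would not avoid any of the lower bounds. Faithful parameters are dense for each DAG, and both the effects and the law of the sample vary continuously with the parameters. An arbitrarily small widening of the intervals thus extends coverage to all models of the class whose eigenvalues lie strictly inside $[1/\kappa,\kappa]$, and our proofs use only such models.

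\section{Discussion and future work}\label{sec5}

In the models studied here, a limited amount of temporal knowledge can take the place of faithfulness. The amount depends sharply on the goal. In a sparse graph with many variables, one chosen effect costs order $\sqrt n$ look-ups at the parametric rate, whereas certifying most effects of an accurate sparse graph costs a constant number. Temporal information is therefore useful for checking the output of causal discovery, besides its usual role as a constraint on the search.

The results have several limitations. They assume linear Gaussian equations, no unmeasured confounding, and correct answers to the look-ups. Theorem~\ref{thm2} bounds the number of missed exposures without saying which they are. The constants in Theorems~\ref{thm1}(b) and \ref{thm2}(b) obtained from our proofs grow at least exponentially in $\Delta$, although coverage does not involve them, and we have not studied the procedures numerically. With unmeasured confounders, even the complete ordering is insufficient \citep{robins}. Finding which side information can play the same role for the FCI algorithm is a natural next question.

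\section*{Appendix 1: Proofs}

\subsection*{Preliminary facts}

\begin{lemma}\label{lem:t}
Suppose $P$ contains $\Pa_i(G)$ and no descendant of $i$, and $1\le m\le n-|P|-1$. Then $\PP\{\beta_{ij}\notin I_{ij}(P;t(m,a))\}\le a$. Moreover, $t(m,a)\le2\sqrt{\log(1/a)/m}$ if $m\ge2\log(1/a)$.
\end{lemma}

\begin{proof}
The case $j\in P$ is trivial. Otherwise, condition on all noise vectors except $\epsilon_i$. This fixes $X_P$ and $X_j-\beta_{ij}X_i$, while $\hat e_{i|P}$ is an isotropic Gaussian vector in the orthogonal complement of $X_P$. Let $\phi$ be its angle with the residual of $X_j-\beta_{ij}X_i$ on $X_P$. Then
\[
|\hat\beta_{ij}(P)-\beta_{ij}|\,\|\hat e_{i|P}\|/\|\hat e_{j|P\cup\{i\}}\|=|\cot\phi|.
\]
This has the law of $|Z|/\chi_{n-|P|-1}$, with $Z$ an independent standard normal. The first claim follows because $|Z|/\chi_m$ is stochastically decreasing in $m$.

With $m$ degrees of freedom, $\sin^2\phi$ is $\mathrm{Beta}(m/2,1/2)$. Rescaling the beta integral gives $\PP(\sin^2\phi\le x)\le x^{m/2}$. Hence $t(m,a)^2\le a^{-2/m}-1$. Now use $e^x-1\le2x$ on $[0,1]$.
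\end{proof}

We use two standard concentration bounds. First, let $K\sim\mathrm{Bin}(M,p)$ and $L>0$. Chernoff's bound gives $K\ge Mp-\sqrt{2MpL}\ge Mp/2-L$ with probability at least $1-e^{-L}$, so
\begin{equation}\label{eq:bin}
\PP\{p\le2(K+L)/M\}\ge1-e^{-L}.
\end{equation}

Second, put $\delta=\sqrt{\log d/n}$, and let the model be $\kappa$-conditioned with $n\ge C\log d$. Bernstein's inequality and a union bound give an event $\mathcal E$, of probability at least $1-1/d$, on which all sample covariances, in the full sample and in each half, are within $C\delta$ of their population values. Matrix inversion is Lipschitz near well-conditioned matrices. On $\mathcal E$, the same accuracy therefore holds for all correlations, regression coefficients and residual variances that involve at most $2\Delta+2$ variables.

The next two lemmas serve the lower bounds.

\begin{lemma}\label{lem:couple}
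Consider a base model and a random alternative model with the same $\Sigma$. Suppose each node has its time changed with probability at most $p$. Suppose a procedure uses at most $q$ look-ups and, in each of these models, makes a statement that is true with probability at least $1-\gamma$. Run it in the base model, independently of the alternative. With probability at least $1-2\gamma-qp$, its statement is true of both models.
\end{lemma}

\begin{proof}
Run it also in the alternative, with the same data and random seed. The two runs agree unless the base run looks up a changed node. By independence, this has probability at most $qp$. Apply a union bound.
\end{proof}

\begin{lemma}\label{lem:move}
Let $Y_0$ be a set of nodes without parents. Let $Y_1,\dots,Y_r$ be nodes such that $Y_1$ has parent set $Y_0$ and each later $Y_s$ has $Y_{s-1}$ as its only parent. Move some of $Y_1,\dots,Y_r$ to earlier times, keeping them later than $Y_0$. Then $\Sigma$ is also generated by a model with the new times and the following parents. Among the members of the sequence that are now earlier than $Y_s$, its parents are the nearest on its left and the nearest on its right, if there is one. All equations outside the sequence are unchanged.
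\end{lemma}

\begin{proof}
The sequence is a Markov chain. Given any set of its other members, $Y_s$ therefore depends only on the nearest one on each side. Factor the law of the sequence in the new order. The sequence contains all of its own ancestors, so the conditional law of the remaining nodes is given by their original equations. These equations respect the new times, because parents have only moved earlier.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm1}}

\begin{proof}
(a) Condition on the pilot half, which fixes the ranking and $Q_-$. The set $P=\Pa_i(G)$ excludes $j$ and satisfies $P\cap Q\subseteq Q_-$. Every $l\in Q_-$ has $\beta_{il}=0$. By Lemma~\ref{lem:t}, $P$ violates \eqref{eq:screen} with probability at most $\sum_s\gamma/(4s^2)<\gamma/2$. Its interval misses $\beta_{ij}$ with probability at most $\gamma/2$.

\medskip\noindent
(b) Work on $\mathcal E$, and define $h_l$ like $\hat h_l$ but with population correlations. Each row of the correlation matrix has squared norm at most $\kappa^4$. Bounding the maximum over sequences by a sum gives
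\[
\sum_lh_l^2\le2\sum_{u=1}^{2\Delta+1}\kappa^{4u}\le C.
\]
Hence one of $l_1,\dots,l_s$ has $h_l\le Cs^{-1/2}$. Since $|\hat h_l-h_l|\le C\delta$ for all $l$, and $l_s$ has the smallest $\hat h_l$ among these $s$ variables,
\[
h_{l_s}\le C(s^{-1/2}+\delta).
\]

Next we use a path expansion of the kind in \citet{jones}. Let $\Gamma$ be the correlation matrix of at most $2\Delta+2$ variables. For $u\ne v$, every term in the $(u,v)$ cofactor contains the product of the correlations along a sequence of distinct variables from $u$ to $v$. Its other factors are at most one in absolute value. Also $\det\Gamma\ge1/C$ and $(\Gamma^{-1})_{uu}\ge1$. So the standardized regression coefficient $-(\Gamma^{-1})_{uv}/(\Gamma^{-1})_{uu}$ is at most $C$ times the largest such product in absolute value. Consequently, any sample regression coefficient linking $l_s$ with $i$ or $j$, in a regression involving at most $2\Delta+2$ variables, has absolute value at most
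\begin{equation}\label{eq:coef}
C(s^{-1/2}+\delta).
\end{equation}

Let $P$ and $P'$ be kept, and put $U=(P\cup P')\cap Q\subseteq Q_-$. Let $\hat c_l$ be the coefficient of $X_l$ in the regression of $X_j$ on $X_{P\cup U\cup\{i\}}$. Take the inner product of this regression equation with $\hat e_{i|P}$, and then with $\hat e_{i|U}$. This gives
\begin{align*}
\hat\beta_{ij}(P)-\hat\beta_{ij}(P\cup U)&=\sum_{l\in U\setminus P}\hat c_l\,\hat\beta_{il}(P),\\
\hat\beta_{ij}(U)-\hat\beta_{ij}(P\cup U)&=\sum_{l\in P\setminus Q}\hat c_l\,\hat\beta_{il}(U).
\end{align*}
Each sum has at most $\Delta$ terms. In the first sum, $l=l_s$ belongs to $Q_-$. By \eqref{eq:screen}, \eqref{eq:coef}, Lemma~\ref{lem:t} and $s\le d$, its term is bounded by
\[
C(s^{-1/2}+\delta)\sqrt{\log(4s^2/\gamma)/n}\le C(n^{-1/2}+\delta^2).
\]
In the second sum, $l=l_s$ has $s>q$. Applying \eqref{eq:coef} to both factors bounds its term by $C(q^{-1}+\delta^2)$.

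Thus $\hat\beta_{ij}(P)$ is within $C(n^{-1/2}+\delta^2+q^{-1})$ of $\hat\beta_{ij}(U)$, and by symmetry so is $\hat\beta_{ij}(P')$. Each aggregated interval has length at most $Cn^{-1/2}$, which proves (b).

\medskip\noindent
(c) Put $N=10q$. The base model has unit noise variances, two nodes $U_1,U_2$ without parents, and
\[
X_i=U_1+U_2+\epsilon_i,\qquad X_j=X_i+\epsilon_j,\qquad Z_k=N^{-1/2}X_j+\epsilon_{Z_k}\quad(1\le k\le N).
\]
Any remaining nodes are isolated. The collider at $i$ forces every orientation. We have $\|B^u\|\le\sqrt2$ for $u=1,2,3$ and $B^4=0$, so the eigenvalues of $\Sigma$ lie in $[1/6,28]$.

Choose $k$ uniformly and move $Z_k$ to a time between those of $U_1,U_2$ and that of $i$. Lemma~\ref{lem:move} gives a model with the same $\Sigma$ and in-degree at most three, in which $j$ has parents $i$ and $Z_k$. Since
\[
E[X_j\mid X_i,Z_k]=\frac{X_i+N^{-1/2}Z_k}{1+1/N},
\]
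the effect changes from $1$ to $N/(N+1)$. By Lemma~\ref{lem:couple} with $p=1/N$, the interval contains both values with probability at least $0.7$.

For the other term, keep the times and change the coefficient of $i\to j$ to $1-1/(10\sqrt n)$. The eigenvalue bounds still hold. The Kullback--Leibler divergence between the two laws of the sample is $3/200$, so their total variation distance is below $0.1$ by Pinsker's inequality. In the base model, the interval again contains both effects with probability at least $1-2\gamma-0.1\ge0.7$. Use whichever alternative gives the larger difference.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm2}}

The key fact is that the few tests defining a plausible family control its bias for every outcome. The case $u=0$ of the next lemma is closely related to the characterization of causal minimality in \citet{peters}.

\begin{lemma}\label{lem:local}
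Let a $\kappa$-conditioned model have a DAG $G^*$ with in-degree at most $\Delta$. Let $(i,P)$ be a family with $i\notin N_{G^*}(i,P)$ and $|\beta_{il}(P)|\le u$ for all $l\in N_{G^*}(i,P)$. Then $|\beta_{ij}(P)-\beta_{ij}(\Pa_i(G^*))|\le Cu$ for all $j\ne i$.
\end{lemma}

\begin{proof}
In this proof inner products are population covariances. Let $e=X_i-\sum_{k\in P}b_kX_k$ be the residual of $X_i$ on $X_P$. Then $\langle e,X_l\rangle$ vanishes for $l\in P$ and is at most $Cu$ in absolute value for $l\in N_{G^*}(i,P)$. For $k\in P$, the noise $\epsilon_k$ is a combination of $X_k$ and its parents with bounded coefficients. Hence $|\langle e,\epsilon_k\rangle|\le Cu$.

Let $D$ be the set of descendants of $i$ that lie in $P$. For $k\in D$, the noise $\epsilon_k$ is uncorrelated with $X_i$ and with every other non-descendant of $k$. Therefore
\[
-\langle e,\epsilon_k\rangle=b_k\|\epsilon_k\|^2+\sum_{l}b_l\langle X_l,\epsilon_k\rangle,
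\]
where $l$ ranges over the proper descendants of $k$ in $P$, all of which lie in $D$. We have $\|\epsilon_k\|^2\ge1/\kappa$ and $|D|\le\Delta$. Induction in reverse topological order gives $|b_k|\le Cu$ for all $k\in D$.

Write $\epsilon_i-e=f_0+f_1$, where $f_1=\sum_{k\in D}b_kX_k$ and $f_0$ is a combination of the variables in $(P\setminus D)\cup\Pa_i(G^*)$. We have shown $\|f_1\|\le Cu$. The variables in $f_0$ are non-descendants of $i$, so $\langle\epsilon_i,f_0\rangle=0$. The coefficient vector of $f_0$ has norm at most $\sqrt\kappa\|f_0\|$, so $|\langle e,f_0\rangle|\le Cu\|f_0\|$. Thus
\[
\|f_0\|^2=\langle\epsilon_i-e-f_1,f_0\rangle\le Cu\|f_0\|,
\]
and $\|\epsilon_i-e\|\le Cu$. Finally,
\[
|\beta_{ij}(P)-\beta_{ij}(\Pa_i(G^*))|
=\Big|\Big\langle X_j,\frac e{\|e\|^2}-\frac{\epsilon_i}{\|\epsilon_i\|^2}\Big\rangle\Big|
\le\frac{\|X_j\|\,\|e-\epsilon_i\|}{\|e\|\,\|\epsilon_i\|}\le Cu.\qedhere
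\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(a) Let $R$ be the set of nodes at which a check would fail. By Lemma~\ref{lem:t} and a union bound, with probability at least $1-\gamma/2$,
\begin{equation}\label{eq:oracle}
\beta_{ij}\in I_{ij}(\Pa_i(G);t)\quad\text{for all } i\ne j.
\end{equation}
Given the data and $H$, we have $K\sim\mathrm{Bin}(M,|R|/d)$. By \eqref{eq:bin}, $|R|/d\le2\{K+\log(2/\gamma)\}/M$ with probability at least $1-\gamma/2$. Neither event involves $w$. Suppose both hold.

Let $i$ be missed, and suppose no member of its true family $(i,\Pa_i(G))$ is in $R$. Every $l\in N_H(i,\Pa_i(G))$ is then earlier than some member of that family, and hence earlier than $i$. So $l\ne i$ and $\beta_{il}=0$. By \eqref{eq:oracle}, the true family is plausible. Since $i$ is missed, \eqref{eq:oracle} also shows that it is a rival.

Let $y$ solve the linear program. We have shown that every missed $i$ satisfies
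\[
\sum_{k\in\Pa_i(G)\cup\{i\}}\big(y_k+1\{k\in R\}\big)\ge1.
\]
A node is a member of at most $\Delta+1$ true families, namely its own and those of its children. Summing over the missed exposures bounds their number by $(\Delta+1)(\tau+|R|)\le\hat\eta d$.

\medskip\noindent
(b) Work on $\mathcal E$, and call $k$ \emph{wrong} if $\Pa_k(H)\ne\Pa_k(G)$. Let $(i,P)$ be a plausible family with no wrong member, so that $N_H(i,P)=N_G(i,P)$. Lemma~\ref{lem:t} gives $t\le C\delta$. Plausibility then gives $|\beta_{il}(P)|\le C\delta$ for all $l\in N_G(i,P)$. By Lemma~\ref{lem:local} and $\Pa_i(H)=\Pa_i(G)$, every point of $I_{ij}(P;t)$ is within $C\delta$ of $\hat\beta_{ij}(\Pa_i(H))$, for all $j$. So the family is not a rival when $w\ge C\delta$.

Every rival therefore has a wrong member. The indicator of the wrong nodes is feasible in the linear program, and $\tau\le r(H)$. Checks fail only at wrong nodes, so $E[K\mid\text{data},H]\le M\,r(H)/d$. Substitute these two bounds in \eqref{eq:eta}.

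\medskip\noindent
(c) The base model is the path $1\to2\to\dots\to d$, with coefficients $1/2$, unit noise variances and $\mathrm O(s)=s$. Its eigenvalues lie in $[4/9,4]$. Put $g=\Delta-2$ and $\ell=\lfloor g/(10\eta)\rfloor$. Then $\ell\ge g+2$, $\ell\ge\Delta/(40\eta)$ and $d\ge2\ell$.

Take $\lfloor d/(2\ell)\rfloor$ disjoint segments of $2\ell$ consecutive nodes. In each, choose $s$ uniformly among the last $\ell$ nodes and move it to time $s-g-1/2$. In the model given by Lemma~\ref{lem:move}, $s$ has parent $s-g-1$ and children $s-g,\dots,s-1,s+1$. Unmoved nodes have at most four adjacencies. The alternative is thus in $\Adeg$.

For each moved $s$, the effects of $s-g,\dots,s-1$ on $s$ change from at least $2^{-g}$ to zero. This concerns
\[
g\lfloor d/(2\ell)\rfloor\ge gd/(4\ell)>2\eta d
\]
exposures. If all intervals are shorter than $2^{-\Delta}$, each of these exposures is missed in at least one of the two models. If also $\hat\eta\le\eta$, the statement in \eqref{eq:cover} is false of one of the models. By Lemma~\ref{lem:couple} with $p=1/\ell$, this has probability at most $2\gamma+0.1\le0.3$.
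\end{proof}

\subsection*{Proof of Corollary~\ref{cor1}}

\begin{proof}
The DAGs represented by a CPDAG are obtained by orienting each chain component acyclically and without unshielded colliders, independently across components \citep{andersson}. Let $R$ again be the set of nodes at which a check would fail. By this independence, a single represented DAG $H$ has all edges that end outside $R$ pointing forward in time. The proof of (a) applies with this $H$.

For (b), call the nodes counted in the corollary wrong. Checks fail only at wrong nodes, since $G$ supplies a passing orientation of every other component. Let $(i,P)$ be plausible for a represented $H$ and have no wrong member. Some DAG $G^*$ that is Markov equivalent to $G$ agrees with $H$ on the parents of all these members. The matrix $\Sigma$ is also generated by a model on $G^*$. Lemma~\ref{lem:local} for $G^*$ shows, as before, that $I_{ij}(P;t)\subseteq\hat\beta_{ij}(\Pa_i(H))\pm w\subseteq\CI_{ij}$ for all $j$. So every rival has a wrong member, and the proof of (b) goes through.
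\end{proof}

\subsection*{Proof of Theorem~\ref{thm3}}

\begin{proof}
Choose $\theta\in(0,2^{-1/2})$ and an integer $g\ge2$ with $(1+1/g)\log_2(\theta^{-2})\le1+\zeta$. Let $h$ be the least positive integer with $2^{hg-1}\ge10q$, and put $r=h(g+1)-1$.

The base DAG has edges $U_1\to i\leftarrow U_2$ and $i\to j$, followed by a complete binary tree of depth $r-1$ directed away from its root $j$. Other nodes are isolated. All coefficients equal $\theta$ and all noise variances equal one. The collider at $i$ forces every orientation. Since $\|B\|\le\theta\sqrt2<1$, the eigenvalues lie in $[1/4,(1-\theta\sqrt2)^{-2}]$. Take $\kappa=5(1-\theta\sqrt2)^{-2}$. Give $U_1,U_2$ the times $-2,-1$, and give each node $s\ge0$ steps below $i$ a time in $[s,s+1/2)$.

Choose a leaf uniformly, and let $v_0=i,\ v_1=j,\dots,v_r$ be the path to it. For $a=0,\dots,h-1$, move $v_{r-a}$ to time $ag-1/4$. The new order on the path is
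\[
v_r,\quad v_0,\dots,v_{g-1},\quad v_{r-1},\quad v_g,\dots,v_{2g-1},\quad\dots,\quad v_{hg},\quad v_{(h-1)g},\dots,v_{hg-1}.
\]
Apply Lemma~\ref{lem:move}. A moved node has two parents, at most $g+1$ children on the path, and at most one child off it. An unmoved node has at most six adjacencies. So the alternative is in $\Adeg$ with $\Delta=g+4$. Moved nodes lie at least $hg-1$ steps below $j$, so each node is moved with probability at most $2^{-(hg-1)}\le1/(10q)$.

In the alternative, $j$ has parents $i$ and $v_r$, and $v_r$ is earlier than $i$. In the base equations, $X_{v_r}$ equals $\theta^{r-1}X_j$ plus independent noise of variance $\sigma^2\in[1,2]$. The effect therefore changes from $\theta$ to $\theta/(1+\theta^{2r-2}/\sigma^2)$. The difference is at least
\[
\tfrac14\theta^{2h(g+1)}\ge\tfrac14(2^{hg})^{-1-\zeta}\ge c\,q^{-1-\zeta},
\]
because $2^{hg}\le2^{g+1}\cdot10q$ by the choice of $h$. Lemma~\ref{lem:couple} completes the proof.
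\end{proof}

\subsection*{Proof of Theorem~\ref{thm4}}

Part (a) reduces from the Forrelation problem of \citet{aaronson}. Let $N$ be a power of two, $F$ the orthogonal $N\times N$ Walsh--Hadamard matrix, and $u=N^{-1/2}(1,\dots,1)^\top$. For $z=(z_1,\dots,z_k)\in(\{\pm1\}^N)^k$, put $D_a=\mathrm{diag}(z_a)$ and
\[
\Phi(z)=u^\top D_1FD_2F\cdots FD_k\,u.
\]
\citet{bansal} prove the following for each fixed $k\ge2$. Any randomized algorithm that distinguishes $\Phi(z)\ge2^{-5k}$ from $|\Phi(z)|\le2^{-5k-1}$, with error probability at most $1/3$, must read at least $N^{1-1/k}/(\log N)^{O(1)}$ bits of $z$. We realize $\Phi(z)$ as a causal effect, with $z$ stored only in the temporal order. The construction is in the spirit of the encoding of circuits by matrix inverses in \citet{harrow}.

\begin{proof}
(a) Fix an integer $k>\max(2,1/\zeta)$ and $\rho\in(0,1-1/\kappa)$. Let $N$ be the largest power of two with $2kN+2\le d$. Take jointly Gaussian $X_i,X_j\in\mathbb R$ and $\xi_a,\xi'_a\in\mathbb R^N$, $1\le a\le k$, with identity covariance except for
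\[
\mathrm{Cov}(\xi_1,X_i)=\rho u,\qquad \mathrm{Cov}(\xi'_a,\xi_{a+1})=\rho F\ \ (a<k),\qquad \mathrm{Cov}(\xi'_k,X_j)=\rho u.
\]
The observed variables are $X_i$, $X_j$, the coordinates of $Z_a^{\pm}=(\xi_a\pm\xi'_a)/\sqrt2$, and enough independent standard normals to reach $d$ variables. This change of variables is orthogonal, so the eigenvalues of $\Sigma$ lie in $[1-\rho,1+\rho]$.

Given $z$, set $\mathrm O(i)=0$. Of the two variables $Z^{\pm}_{a,b}$, give the one with sign $z_{a,b}$ the time $-(aN+b)$ and the other the time $aN+b$. Give all remaining variables fixed later times. Factoring $N(0,\Sigma)$ in this order defines a model on the complete DAG. The matrix $\Sigma$ does not depend on $z$, and each look-up can be answered by reading at most one bit of $z$.

The predecessors of $i$ are the vectors $Z_a=(\xi_a+D_a\xi'_a)/\sqrt2$. Define orthogonal matrices $R_1=I$ and $R_{a+1}=R_aD_aF$, and put $\tilde Z_a=R_aZ_a$. Since $\mathrm{Cov}(Z_a,Z_{a+1})=(\rho/2)D_aF$, the vector $(\tilde Z_1,\dots,\tilde Z_k)$ has covariance $\Lambda\otimes I_N$. Here $\Lambda$ is tridiagonal, with ones on the diagonal and $\rho/2$ beside it. The only nonzero covariances of this vector with $X_i$ and $X_j$ are
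\[
\mathrm{Cov}(\tilde Z_1,X_i)=\rho u/\sqrt2,\qquad \mathrm{Cov}(\tilde Z_k,X_j)=\rho R_kD_ku/\sqrt2.
\]
Adjusting for the predecessors and using $u^\top R_kD_ku=\Phi(z)$ gives
\[
\beta_{ij}=\lambda\,\Phi(z),\qquad \lambda=-\frac{(\rho^2/2)(\Lambda^{-1})_{1k}}{1-(\rho^2/2)(\Lambda^{-1})_{11}}.
\]
The number $\lambda$ depends only on $(k,\rho)$. It is nonzero because $(\Lambda^{-1})_{1k}=(-\rho/2)^{k-1}/\det\Lambda$.

Put $c=|\lambda|2^{-5k-1}$. Suppose an honest interval had $\PP(|\CI|<c)>0.8$ for every $z$. Simulate the sample, which requires no bits of $z$, and run the procedure. With probability at least $0.7$ the interval contains $\lambda\Phi(z)$ and is shorter than $c$, and it then decides the Forrelation problem. Only $d^{1-\zeta}=O(N^{1-\zeta})$ bits are read. Since $\zeta>1/k$, this contradicts the cited bound for large $d$.

\medskip\noindent
(b) Let $T$ be the true set of variables earlier than $i$, let $\Pi$ be the empirical projection onto $X_T$, and put $\mu=\sum_{k\in S\triangle T}a_k$. For $v\in\{i,j\}$, write $e_v=\hat e_{v|S}$ and $g_v=\sum_{k\in S\setminus T}\hat b_{vk}X_k$. Then $\hat e_{v|T}=(I-\Pi)(e_v+g_v)$. Both $e_i$ and $e_j$ are orthogonal to $g_i$ and $g_j$. So for $v,v'\in\{i,j\}$,
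\[
\langle\hat e_{v|T},\hat e_{v'|T}\rangle-\langle e_v,e_{v'}\rangle=\langle g_v,g_{v'}\rangle-\langle\Pi(e_v+g_v),\Pi(e_{v'}+g_{v'})\rangle.
\]
The eigenvalue bounds, and the orthogonality of $e_v$ to $X_S$, give
\[
\|g_v\|^2\le\hat\kappa\sum_{k\in S\setminus T}\hat b_{vk}^2,\qquad
\|\Pi e_v\|^2\le\hat\kappa\sum_{k\in T\setminus S}\langle X_k,e_v\rangle^2.
\]
Thus $\|g_v\|^2\le\hat\kappa\mu$ and $\|\Pi(e_v+g_v)\|^2\le2\hat\kappa\mu$. The entries of $W(T)$ and $W(S)$ therefore differ by at most $3\hat\kappa\mu$.

Given the data and $S$, we have $K\sim\mathrm{Bin}(q,\mu/A)$. By \eqref{eq:bin}, $\mu\le2A\{K+\log(1/\nu)\}/q$ with probability at least $1-\nu$. On this event $\CI$ contains $J(W(T))=I_{ij}(T;t)$. By Lemma~\ref{lem:t}, the latter interval contains $\beta_{ij}$ with probability at least $1-\gamma+\nu$. This proves honesty.

For the length, note that $\sum_k\hat b_{vk}^2\le\hat\kappa\|X_v\|^2\le\hat\kappa^2$ and $\sum_k\langle X_k,e_v\rangle^2\le\hat\kappa\|e_v\|^2\le\hat\kappa^2$. Hence $A\le4\hat\kappa^2$. As a Schur complement, $W(S)$ has eigenvalues in $[1/\hat\kappa,\hat\kappa]$. For $t\le1$, the endpoints of $J$ are Lipschitz on a neighborhood of $W(S)$, with radius and constant depending only on an upper bound for $\hat\kappa$. The stated inequality follows.
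\end{proof}

\begin{thebibliography}{99}
\bibitem[Aaronson and Ambainis(2018)]{aaronson} S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. \emph{SIAM Journal on Computing}, 47, 2018.
\bibitem[Andersson et al.(1997)]{andersson} S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. \emph{Annals of Statistics}, 25, 1997.
\bibitem[Bansal and Sinha(2021)]{bansal} N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. In \emph{Proceedings of STOC}, 2021.
\bibitem[Belloni et al.(2014)]{belloni} A. Belloni, V. Chernozhukov, and C. Hansen. Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81, 2014.
\bibitem[Chang et al.(2024)]{chang} T.-H. Chang, Z. Guo, and D. Malinsky. Post-selection inference for causal effects after causal discovery. arXiv:2405.06763, 2024.
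\bibitem[Choo et al.(2022)]{choo} D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. arXiv:2206.15374, 2022.
\bibitem[Erg\"un et al.(2000)]{ergun} F. Erg\"un, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. \emph{Journal of Computer and System Sciences}, 60, 2000.
\bibitem[Gradu et al.(2025)]{gradu} P. Gradu, T. Zrnic, Y. Wang, and M. I. Jordan. Valid inference after causal discovery. \emph{Journal of the American Statistical Association}, 2025.
\bibitem[Guo and Zhao(2023)]{guozhao} F. R. Guo and Q. Zhao. Confounder selection via iterative graph expansion. arXiv preprint, 2023.
\bibitem[Harrow et al.(2009)]{harrow} A. W. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Physical Review Letters}, 103, 2009.
\bibitem[Jahn et al.(2026)]{jahn} E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.
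\bibitem[Jones and West(2005)]{jones} B. Jones and M. West. Covariance decomposition in undirected Gaussian graphical models. \emph{Biometrika}, 92, 2005.
\bibitem[Kalisch and B\"uhlmann(2007)]{kalisch} M. Kalisch and P. B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{Journal of Machine Learning Research}, 8, 2007.
\bibitem[Kang et al.(2026)]{kang} J. Kang, A. Mazumder, G. C. Lembo, and A. Taeb. Interpretable confidence regions for causal discovery. arXiv:2611.17771, 2026.
\bibitem[Maathuis et al.(2009)]{maathuis} M. H. Maathuis, M. Kalisch, and P. B\"uhlmann. Estimating high-dimensional intervention effects from observational data. \emph{Annals of Statistics}, 37, 2009.
\bibitem[Mazaheri et al.(2026)]{mazaheri} B. Mazaheri, J. Zhang, and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816, 2026.
\bibitem[Peters et al.(2014)]{peters} J. Peters, J. M. Mooij, D. Janzing, and B. Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{Journal of Machine Learning Research}, 15, 2014.
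\bibitem[Robins et al.(2003)]{robins} J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. \emph{Biometrika}, 90, 2003.
\bibitem[Spirtes and Zhang(2014)]{spirtes} P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. \emph{Statistical Science}, 29, 2014.
\bibitem[Strieder and Drton(2023)]{strieder} D. Strieder and M. Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. \emph{Journal of Causal Inference}, 11, 2023.
\bibitem[Uhler et al.(2013)]{uhler} C. Uhler, G. Raskutti, P. B\"uhlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41, 2013.
\bibitem[Zhao(2026)]{zhao} R. Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.
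\end{thebibliography}

\end{document}
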